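# On the Use of Looping Policies for General-Sum Markov Games with Hidden Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon discounted general-sum Markov games in which the players' actions cannot be observed. We seek a *perfect* approximate equilibrium, one that holds after every history. Stationary equilibria are PPAD-hard to compute, Value Iteration need not converge, and the known efficient constructions punish observed deviations. We first show that with $m$ players, finding any such equilibrium can require $2^{\Omega(m^{1/3})}$ queries, even with three states and binary actions. We then show that the number of players is the only obstacle. The iterates of Value Iteration, played backwards in a loop whose restart point depends on the current state, form a perfect equilibrium after a number of iterations that is polynomial for fixed $m$. This holds for Nash and correlated equilibria, and it extends to infinite state spaces with linear function approximation.

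## 1 Introduction

In an $m$-player $\gamma$-discounted Markov game [16], Approximate Value Iteration (AVI) solves a one-shot game in each state and then fits the resulting payoffs:

$$
\text{AVI:}\qquad
\begin{cases}
(\pi_k,u_k)\ \leftarrow\ \text{any element of }\mathcal G_\eta(v_{k-1}),\\
v_k\ \leftarrow\ u_k+\epsilon_k .
\end{cases}
\tag{1}
$$

Here $\mathcal G_\eta(v)$ contains the approximate equilibria, with their payoffs, of the one-shot games whose continuation value is $v$. The term $\epsilon_k$ is a fitting or rounding error.

With one player, or two in a zero-sum game, the exact iteration is a contraction. In general-sum games it may oscillate forever [10, 20]. Its fixed points, the stationary equilibria, are also hard to find by other means.

**Theorem 1 ([3]; see also [9]).** *For some constant $\Delta>0$, computing a stationary $\Delta$-perfect coarse correlated equilibrium is PPAD-hard in two-player turn-based games with $\gamma=1/2$.*

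Hardness persists when a single player controls the transitions [4]. Three ways around it have been studied.

- One can ask for equilibrium at time zero only. Polynomially many samples then suffice for any number of players [3], but incentives are not controlled beyond the effective horizon.
- One can wait for (1) to enter a cycle, and play that cycle [20]. The general pigeonhole bound on the waiting time is exponential in the number of states.
- One can keep a set of values in each state and let a mediator punish observed deviations [13, 11, 7]. Gan and Majumdar [7] prove that this takes polynomial time in finite games with $m$ fixed, and ask whether a polynomial dependence on $m$ is possible.

Decentralized multi-agent learning commonly assumes that the state is public and that actions are not. For this setting, the above works leave two questions. Can Value Iteration produce a perfect equilibrium in polynomially many iterations? Can any algorithm learn one at a cost polynomial in the number of players?

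We answer both. Section 3 answers the second negatively, with no complexity assumption and no restriction on the memory of the policy. Section 4 answers the first positively when a fixed number of players affect the transitions. It builds on the idea of Scherrer and Lesner [15], who showed in Markov Decision Processes that looping over the AVI policies, newest first, improves on the guarantee of the last policy. Section 5 derives algorithms for finite and linear games.

## 2 Background

A game has a Borel state space $\mathcal S$, finite action sets with product $\mathcal A=\prod_i\mathcal A_i$, a kernel $P(ds'|s,a)$, rewards $r^i(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. We write $V_{\max}=1/(1-\gamma)$. All functions are bounded and measurable. Player $i$ is a *controller* if $P(\cdot|s,a)$ depends on $a_i$ for some $s$ and $a_{-i}$. We denote the number of controllers by $c\le m$.

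At time $t$, a policy draws a recommended joint action $a_t$, and possibly an auxiliary signal $\omega_t$. Each player is told its own component of $a_t$ and may play something else. A policy is **blind** if the law of $(a_t,\omega_t)$ depends only on the history

$$h_t=(s_0,a_0,\omega_0,\dots,s_{t-1},a_{t-1},\omega_{t-1},s_t),$$

which omits the actions actually played. Stationary, periodic and arbitrary time-dependent policies are blind, with or without shared randomness. So are policies that remember all past states.

A blind policy is **$\Delta$-perfect** if, after every history, no player can gain more than $\Delta$ by deviating while the others obey. Histories of probability zero are included, and rewards are discounted from the current time. The deviator may use the whole past and its current recommendation. This is a correlated equilibrium. If the recommendations are product distributions determined by the sequence of states, it is an approximate perfect public Nash equilibrium [6], and no mediator is needed.

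For a map $\pi$ from states to distributions on $\mathcal A$, and for $w:\mathcal S\to\mathbb R$, let

$$
q^i_w(s,a)=r^i(s,a)+\gamma\int w(s')\,P(ds'|s,a),
$$

$$
T^i_\pi w(s)=\mathbb E_{a\sim\pi(s)}\,q^i_w(s,a),\qquad
B^i_\pi w(s)=\max_{\varphi:\mathcal A_i\to\mathcal A_i}\mathbb E_{a\sim\pi(s)}\,q^i_w\big(s,\varphi(a_i),a_{-i}\big).
$$

These are the one-step values of obeying and of deviating optimally. Given $v=(v^1,\dots,v^m)$, we write $(\pi,u)\in\mathcal G_\eta(v)$ if $u$ takes values in $[0,V_{\max}]^m$ and

$$
B^i_\pi v^i-\eta\ \le\ u^i\ \le\ T^i_\pi v^i+\eta\qquad\text{for all }i. \tag{2}
$$

Fitting errors are measured by

$$\|g\|_P=\sup_{s,a}\int|g(s')|\,P(ds'|s,a).$$

We always have $\|g\|_P\le\|g\|_\infty$. Under the concentrability condition [12]

$$
P(\cdot|s,a)\le C\mu\quad\text{for all }(s,a), \tag{3}
$$

where $\mu$ is a probability measure, we also have $\|g\|_P\le C\|g\|_{L_1(\mu)}$. In (1) we take $v_0=u_0=0$ and assume $\|\epsilon^i_k\|_P\le\epsilon$ for all $i$ and $k$.

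Finally, for $O\in\{T^i_\pi,B^i_\pi\}$, a function $g$ and a real constant $e$, the definitions give

$$
w\le w'+g+e\quad\Longrightarrow\quad Ow\le Ow'+\gamma\|g\|_P+\gamma e. \tag{4}
$$

## 3 Necessity of a superpolynomial cost in the number of players

A *query* at $(s,a)$ returns all rewards and the exact distribution $P(\cdot|s,a)$. It is thus at least as informative as a call to a generative model.

**Theorem 2.** *For each integer $D\ge3$, there is a family of games with three states, $\gamma=1/2$ and $m=\Theta(D^3)$ players with two actions each, and there is $\Delta=\Theta(m^{-4/3})$, such that the following holds. Any algorithm that returns a blind $\Delta$-perfect policy with probability at least $1/2$ on every game of the family needs $2^D$ queries in the worst case.*

If the policy is returned implicitly, we count all queries made until its first recommendation is drawn. In the following example, incentives at one step force the recommendation to reveal one more secret than is revealed at the next step. Since the horizon is infinite, the first recommendation must reveal the last secret.

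**Example 1.** Set

$$
N=2^D,\quad \theta=\frac1{32(D+1)},\quad R=6D,\quad Q=\frac{256D}{\theta},\quad n=RQ,\quad \Delta=\frac{\gamma\theta}{128\,n}.
$$

Let $X$ be a table with $R$ rows and $Q$ columns. A *key* is a subset of $X$ with one cell in each row. A game of the family is specified by keys $\kappa_1,\dots,\kappa_N$. A set $Z\subseteq X$ *opens* a key $\kappa$ if

$$|Z|\le n/16\qquad\text{and}\qquad |Z\cap\kappa|\ge R/2.$$

Let $\operatorname{level}(Z)$ be the largest $l$ such that $Z$ opens $\kappa_l$, or $0$ if there is none.

For $1\le j\le N$, define

$$
\mathrm{Up}(j)=\{2^b\lceil j/2^b\rceil:0\le b\le D\},\qquad
\mathrm{Down}(j)=\{2^b\lfloor j/2^b\rfloor:0\le b\le D\}\setminus\{0\}.
$$

The first set has at most $D+1$ elements, all in $[j,N]$. The second has at most $D$ elements, all in $[1,j]$. Moreover,

$$
j\le j'\le N\quad\Longrightarrow\quad \mathrm{Up}(j)\cap\mathrm{Down}(j')\ne\emptyset. \tag{5}
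$$

To see this, take the largest $b$ such that $[j,j']$ contains a multiple of $2^b$. That multiple is unique, since one of two consecutive multiples of $2^b$ is a multiple of $2^{b+1}$. It is therefore both the upward rounding of $j$ and the downward rounding of $j'$. Now put

$$
F(Z)=\bigcup_{l\in\mathrm{Down}(j)}\kappa_l,\qquad\text{where } j=\min\{\operatorname{level}(Z)+1,N\}.
$$

There are two teams $b\in\{0,1\}$, each with one player $(b,x)$ per cell $x\in X$, so $m=2n$. The states are $0$, $1$ and an absorbing state with zero rewards. Play starts in state $0$. In state $b$ only the actions of team $b$ matter. If $Z$ is the set of its members who play action $1$, then:

- player $(b,x)$ receives $\gamma\theta/n$ if $x\notin Z$, and $0$ otherwise;
- player $(1-b,x)$ receives $1$ if $x\in F(Z)$, and $0$ otherwise;
- the game moves to state $1-b$ with probability $|Z|/n$, and is absorbed otherwise.

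**Lemma 1.** *Take any keys and any blind $\Delta$-perfect policy. After every history ending in a state $b\in\{0,1\}$, the set $Z$ recommended to team $b$ has level $N$ with probability at least $1/2$.*

*Proof of Lemma 1.* Fix such a history $h$. Let $(a,\omega)$ be the random draw of the policy, and let $h'=(h,a,\omega,1-b)$. Let $y_x\ge0$ be the value of player $(b,x)$ after $h'$ when everyone obeys. Since the policy is blind, the random variable $y_x$ does not depend on what is actually played at $h$. A team collects at most $DR$ per step in total, so $\sum_xy_x\le2DR$.

Player $(b,x)$ may play action $1$ once and then obey. It may do the same with action $0$. Neither deviation gains more than $\Delta$, so

$$
\frac\gamma n\,\mathbb E\big[\mathbf 1_{x\notin Z}\,(y_x-\theta)\big]\le\Delta,\qquad
\frac\gamma n\,\mathbb E\big[\mathbf 1_{x\in Z}\,(\theta-y_x)\big]\le\Delta .
$$

As $n\Delta/\gamma=\theta/128$, we obtain

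$$
\mathbb E[\mathbf 1_{x\notin Z}\,y_x]\le2\theta,\qquad
\theta\,\mathbb P(x\in Z)\le\mathbb E[y_x]+\theta/128. \tag{6}
$$

Summing the second inequality over $x$ and using $2DR=n\theta/128$ gives $\mathbb E|Z|\le n/64$. Hence

$$
\mathbb P(|Z|>n/16)\le1/4. \tag{7}
$$

We now prove by induction on $j\le N$ that $\mathbb P(\operatorname{level}(Z)\ge j)\ge1/2$ after *every* history ending in state $0$ or $1$. This is trivial for $j=0$. Assume it for $j-1$.

Let $Z'$ be the set recommended after $h'$, and let $p_l=\mathbb P(\kappa_l\subseteq F(Z')\mid h')$. The induction hypothesis at $h'$ and (5) give $\sum_{l\in\mathrm{Up}(j)}p_l\ge1/2$. Since rewards are nonnegative, $y_x\ge p_l$ for all $x\in\kappa_l$. Consider

$$
Y=\sum_{l\in\mathrm{Up}(j)}\ \sum_{x\in\kappa_l}\mathbf 1_{x\notin Z}\,y_x .
$$

By (6), $\mathbb E Y\le2\theta(D+1)R=R/16$.

Let $M$ be the event that $|Z\cap\kappa_l|<R/2$ for all $l\in\mathrm{Up}(j)$. On $M$ we have $Y\ge\frac R2\sum_{l\in \mathrm{Up}(j)}p_l\ge R/4$, so $\mathbb P(M)\le1/4$. By (7), with probability at least $1/2$, the event $M$ fails and $|Z|\le n/16$. In that case $Z$ opens a key of index at least $j$. ∎

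*Proof of Theorem 2.* Draw the keys independently and uniformly. For a fixed $Z$ with $|Z|\le n/16$, the variable $|Z\cap\kappa_l|$ is a sum of independent Bernoulli variables with total mean at most $R/16$. By the Chernoff bound, any fixed $Z$ opens $\kappa_l$ with probability at most $(\mathrm e/8)^{R/2}\le N^{-3}$.

Suppose that an algorithm makes $T<N$ queries. Transitions do not depend on the keys, so the $t$-th query reveals at most $F(Z_t)$ for one set $Z_t$. Let $Z_{T+1}$ be the first recommendation of the returned policy.

Consider a modified run, with the same random bits, in which the level in the $t$-th answer is computed using only $\kappa_1,\dots,\kappa_{t-1}$. That answer depends on no key beyond $\kappa_t$. Thus, in this run, $Z_t$ is independent of $(\kappa_l)_{l\ge t}$ for all $t\le T+1$.

By a union bound, except with probability $N^2\cdot N^{-3}$, no $Z_t$ opens a key of index $l\ge t$. On that event the modified and true runs coincide, and $Z_{T+1}$ does not open $\kappa_N$. So $\operatorname{level}(Z_{T+1})=N$ has probability at most $1/N\le1/8$ in the true run. By Lemma 1, a successful algorithm makes this probability at least $1/4$. ∎

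In Example 1, all players are controllers. We now show that the problem is tractable when there are few controllers.

## 4 Deducing a perfect equilibrium from AVI

Run (1) for $K$ iterations and fix $0\le j<K$. The periodic policy of [15] plays $\pi_K,\pi_{K-1},\dots,\pi_{j+1}$ and repeats. Each $\pi_k$ is then followed by the iterate against which it was computed, except at the end of the loop. There $\pi_{j+1}$ expects $v_j$ but is followed by $\pi_K$. In a game, $v_j$ and $v_K$ can be far apart.

However, when the loop ends, the game is in a single state $s$. We only need a later iterate that agrees with iterate $j$ *in that state*.

Fix $\delta>0$ and partition $[0,V_{\max}]$ into $\lceil V_{\max}/\delta\rceil$ intervals of length at most $\delta$. The *label* $L_k(s)$ lists, for each controller $i$, the interval containing $u^i_k(s)$. The number of possible labels is

$$G=\lceil V_{\max}/\delta\rceil^{c}.$$

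Define the set of unmatched states

$$E_j=\{s:\ L_l(s)\ne L_j(s)\text{ for all }j<l\le K\}.$$

For $s\notin E_j$, let $\rho_j(s)$ be the largest $l\le K$ with $L_l(s)=L_j(s)$. For $s\in E_j$, let $\rho_j(s)=K$.

The **looping policy** $\pi_{K,j}$ keeps a counter $k\in\{j+1,\dots,K\}$, initially equal to $K$. In state $s$ it draws its recommendation from $\pi_k(s)$. When the next state $s'$ is revealed, the counter becomes

$$
\nu_k(s')=\begin{cases}k-1&\text{if }k>j+1,\\ \rho_j(s')&\text{if }k=j+1.\end{cases}
$$

The counter depends only on the sequence of states, so this policy is blind.

**Theorem 3.** *For every run of AVI and all $0\le j<K$, the policy $\pi_{K,j}$ is $\Delta$-perfect with*

$$
\Delta=\frac{2}{1-\gamma}\Big(\eta+\gamma\big(\epsilon+\delta+V_{\max}\|\mathbf 1_{E_j}\|_P\big)\Big).
$$

*Furthermore:*

1. *If $\mathcal S$ is finite and $K\ge|\mathcal S|G$, then $E_j=\emptyset$ for some $j<K$.*
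2. *If (3) holds, then $\|\mathbf 1_{E_j}\|_P\le CG/K$ for some $j<K$.*

The theorem assumes neither convergence nor any rule for selecting among one-shot equilibria. Waiting for the labels to repeat in all states at once would give the bound $G^{|\mathcal S|}$ in place of $|\mathcal S|G$. When $\eta=0$ and (3) holds, letting $K\to\infty$ and then $\delta\to0$ gives $\frac{2\gamma}{1-\gamma}\epsilon$, the constant obtained in [15] for a single player.

The proof rests on two lemmas. The first shows that a state is rarely unmatched.

**Lemma 2.** *Each state belongs to at most $G-1$ of the sets $E_0,\dots,E_{K-1}$.*

*Proof of Lemma 2.* If $s\in E_j$, the label $L_j(s)$ does not occur again at $s$ up to iteration $K$. The labels $L_j(s)$ for which $s\in E_j$ are therefore distinct from one another and from $L_K(s)$. ∎

The second shows that the payoffs computed by AVI bound the values of both obeying and deviating.

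Fix a player $i$ and drop its superscript. Let $V_k(s)$ be its value from counter $k$ and state $s$ when everyone obeys, and let $W_k(s)$ be its best value when it alone deviates. The deviator faces a discounted Markov Decision Process with state $(k,s)$ and finitely many actions $\varphi$. Further knowledge of the past is of no use to it, and the Bellman equations [14] read

$$
V_k=T_{\pi_k}\widetilde V_k,\qquad W_k=B_{\pi_k}\widetilde W_k, \tag{8}
$$

where $\widetilde V_k(s')=V_{\nu_k(s')}(s')$ and $\widetilde W_k(s')=W_{\nu_k(s')}(s')$.

**Lemma 3.** *Let $\xi=\epsilon+\delta+V_{\max}\|\mathbf 1_{E_j}\|_P$. If $i$ is a controller, then for all $j<k\le K$,*

$$
W_k-u_k\le\frac{\eta+\gamma\xi}{1-\gamma}\qquad\text{and}\qquad u_k-V_k\le\frac{\eta+\gamma\xi}{1-\gamma}.
$$

*Proof of Lemma 3.* Let $g_k(s')=u_{\nu_k(s')}(s')-v_{k-1}(s')$. If $k>j+1$, then $g_k=-\epsilon_{k-1}$. If $k=j+1$, then, with $\epsilon_0=0$,

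$$
|g_k(s')|\le|u_{\rho_j(s')}(s')-u_j(s')|+|\epsilon_j(s')|\le\delta+V_{\max}\mathbf 1_{E_j}(s')+|\epsilon_j(s')| .
$$

In both cases $\|g_k\|_P\le\xi$.

Let $e=\sup_{k,s}\,(W_k(s)-u_k(s))$, which is finite. Then $\widetilde W_k\le v_{k-1}+g_k+e$. Using (8), (4) and (2) in turn,

$$
W_k\le B_{\pi_k}v_{k-1}+\gamma\xi+\gamma e\le u_k+\eta+\gamma\xi+\gamma e .
$$

Thus $e\le\eta+\gamma\xi+\gamma e$, which gives the first inequality.

Let $e'=\sup_{k,s}\,(u_k(s)-V_k(s))$. Then $v_{k-1}\le\widetilde V_k-g_k+e'$, and in the same way

$$
u_k\le T_{\pi_k}v_{k-1}+\eta\le V_k+\gamma\xi+\gamma e'+\eta .
$$

Thus $e'\le\eta+\gamma\xi+\gamma e'$, which gives the second. ∎

*Proof of Theorem 3.* Every history determines a pair $(k,s)$, from which a player can gain at most $W_k(s)-V_k(s)$. For a controller, adding the inequalities of Lemma 3 gives the stated bound.

For any other player, the difference $B_{\pi_k}w-T_{\pi_k}w$ does not depend on $w$, because that player's action does not affect the transition. By (2), this difference is at most $2\eta$. Writing $e=\sup_{k,s}(W_k(s)-V_k(s))$, we get from (8)

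$$W_k\le T_{\pi_k}\widetilde W_k+2\eta\le V_k+\gamma e+2\eta .$$

Hence $e\le2\eta/(1-\gamma)\le\Delta$.

If $\mathcal S$ is finite and $K\ge|\mathcal S|G$, Lemma 2 gives $\sum_{j<K}|E_j|\le|\mathcal S|(G-1)<K$, so some $E_j$ is empty. Under (3), it gives $\sum_{j<K}\mu(E_j)\le G$. Some $j$ then satisfies $\|\mathbf 1_{E_j}\|_P\le C\mu(E_j)\le CG/K$. ∎

## 5 Algorithms for computing and learning perfect equilibria

We now apply Theorem 3 with a target accuracy $\Delta\in(0,1]$.

**Finite games with a known model.** Take $\delta=\Delta/(4V_{\max})$. At each iteration, solve the one-shot games exactly and let $u_k$ be their payoffs. Obtain $v_k$ by rounding $u_k$ down to multiples of $\delta$. After $K=|\mathcal S|G$ iterations, return $\pi_{K,j}$ for an index $j$ with $E_j=\emptyset$.

**Theorem 4.** *This algorithm returns a blind $\Delta$-perfect policy after*

$$|\mathcal S|\,\big\lceil 4V_{\max}^2/\Delta\big\rceil^{c}$$

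*iterations. With correlated one-shot equilibria and fixed $c$, its running time is polynomial in the size of the explicitly given game, $V_{\max}$ and $1/\Delta$. With Nash one-shot equilibria, its output is a $\Delta$-perfect Nash equilibrium.*

This covers the games of Theorem 1, where $c\le2$. There a one-shot Nash equilibrium is found by maximizing over the mover's actions, so the output is a pure policy. It also covers the single-controller games of [4], where $c=1$.

*Proof of Theorem 4.* Apply Theorem 3 with $\eta=0$, $\epsilon=\delta$ and $E_j=\emptyset$. The resulting bound is $4\gamma\delta/(1-\gamma)\le\Delta$. A correlated equilibrium is found by linear programming, and rounding keeps the size of the coefficients bounded along the run. If every $\pi_k(s)$ is a product distribution, the players can update the counter separately and randomize independently. ∎

This algorithm visits every state at every iteration. The next one does not.

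**Linear games with a generative model.** In a linear game [19], the rewards and the kernel are unknown linear functions of known bounded features of $x=(s,a)$, which span $\mathbb R^d$. We assume that a 2-approximate barycentric spanner $x_1,\dots,x_d$ of the features is given. One always exists [2]. It provides known coefficients $|\alpha_l(x)|\le2$ such that

$$
r^i(x)=\sum_{l=1}^d\alpha_l(x)\,r^i(x_l),\qquad P(\cdot|x)=\sum_{l=1}^d\alpha_l(x)\,P(\cdot|x_l). \tag{9}
$$

Consequently, (3) holds with $C=2d$ and $\mu=\frac1d\sum_lP(\cdot|x_l)$. A call to the generative model returns the rewards and one sampled next state. For a failure probability $p$, set

$$
\eta=\delta=\frac{\Delta}{8V_{\max}},\qquad \lambda=\frac{\Delta}{8dV_{\max}^2},\qquad K=\Big\lceil\frac{2G}{\lambda}\Big\rceil .
$$

Iteration $k$ proceeds as follows.

1. Draw $n_0=\lceil2d^2V_{\max}^2\eta^{-2}\log(4mdK/p)\rceil$ fresh next states from each $x_l$. Let $\hat q^i_k(x_l)$ be $r^i(x_l)$ plus $\gamma$ times the sample mean of $v^i_{k-1}$.
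2. Define $\hat q^i_k(x)=\sum_l\alpha_l(x)\,\hat q^i_k(x_l)$ for all $x$.
3. Define $\pi_k(s)$ as the lexicographically smallest correlated equilibrium of the game $\hat q_k(s,\cdot)$. Define $u_k(s)=v_k(s)$ as its payoff vector, clipped to $[0,V_{\max}]^m$.

Only the $md$ numbers of step 1 are stored. Steps 2 and 3 are evaluated when a state is encountered. At the end, draw $n_1=\lceil8\lambda^{-1}\log(2K/p)\rceil$ fresh states from $\mu$, and return $\pi_{K,j}$ for an index $j<K$ whose set $E_j$ contains the fewest of them.

**Theorem 5.** *With probability at least $1-p$, this algorithm returns a blind $\Delta$-perfect policy. It uses*

$$
\widetilde O\left(\frac{d^4V_{\max}^6}{\Delta^3}\,\Big\lceil\frac{8V_{\max}^2}{\Delta}\Big\rceil^{c}\right)
$$

*samples, whatever the number of states. It solves at most $K(dn_0+n_1)$ one-shot games, and executing one step of the policy requires at most $K$ more.*

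*Proof of Theorem 5.* Given the earlier samples, $v^i_{k-1}$ is a fixed function with values in $[0,V_{\max}]$. By Hoeffding's inequality and a union bound, with probability at least $1-p/2$, all $mdK$ estimates of step 1 have error at most $\eta/(2d)$. By (9), $\hat q^i_k$ is then within $\eta$ of $q^i_{v^i_{k-1}}$ everywhere.

Since $\pi_k(s)$ is an exact equilibrium of $\hat q_k(s,\cdot)$, its payoffs satisfy the inequalities (2). Clipping preserves them, because $T^i_{\pi_k}v^i_{k-1}$ and $B^i_{\pi_k}v^i_{k-1}$ lie in $[0,V_{\max}]$. The run is therefore an instance of (1) with $\epsilon=0$.

By Lemma 2, the selected set $E_j$ has empirical mass at most $G/K\le\lambda/2$. By the Chernoff bound, a fixed set of $\mu$-measure above $\lambda$ has empirical mass at most $\lambda/2$ with probability at most $\exp(-n_1\lambda/8)\le p/(2K)$. So, with probability at least $1-p/2$, the selected set satisfies $\mu(E_j)\le\lambda$. Theorem 3 then gives the bound

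$$
2V_{\max}\big(\eta+\delta+2d\lambda V_{\max}\big)=\Delta .
$$

The algorithm draws $Kdn_0+n_1$ samples, which is of the stated order. Each sample of step 1 requires at most one one-shot game. Computing all the labels of a state requires $K$ of them. ∎

## 6 Discussion, conclusion and future work

With hidden actions, a perfect correlated equilibrium can be computed and learned in polynomial time when the number of controllers is fixed, and plain Value Iteration suffices. When that number grows, no algorithm has polynomial query complexity. Time-zero equilibria are learnable with blind policies for any number of players [3], so it is perfection that causes this cost.

The reverse-order loop comes from [15], as does the observation behind Lemma 3 that AVI iterates approximate the value of the policy that replays them. Restarting at an iterate that delivers the promised payoff is an instance of the self-generation principle of [1]. Closing a cycle by a pigeonhole argument on payoff vectors appears in [18], and cycles of Value Iteration are the subject of [20]. Limits of finite-horizon equilibria are used in the existence proof of [17].

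The closest algorithm is that of [7], which also optimizes over equilibria. Its linear programs could plausibly be adapted to a mediator that does not see actions, but it stores a set for every state and relies on correlation. Theorem 3 accepts any one-shot solver, tolerates $L_1$ fitting errors and does not need a finite state space.

The lower bound follows the hidden-path approach of [8] and uses the dyadic sets of [5]. As in [3], it transmits information by rewarding a player at a successor state. The dyadic sets let the argument survive arbitrary mixtures of continuations, which is why it covers unbounded memory and shared randomness.

Some gaps remain. For inverse-polynomial $\Delta$, our bounds are $2^{\Omega(m^{1/3})}$ and $2^{O(m\log m)}$, so the exponent is not determined. We do not know whether the factor $\Delta^{-c}$ can be replaced by a function of $c$ times a fixed power of $1/\Delta$. Finally, Theorem 2 does not cover policies that react to observed actions or rewards, nor weaker notions of perfection in which past recommendations stay private forever.
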